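# The Price of Balanced Splits: Sharp Rates for Covariance-Driven Regression Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

Covariance-driven regression trees (CovRT) multiply the CART impurity gain by the product of the two daughter proportions. Zhang and Ma (2026) proved that CovRT satisfies the same oracle inequality as CART. We show that CovRT can nevertheless require the square of CART's sample size, even for a linear model with independent covariates, and that no stopping or pruning rule repairs this. We then determine how strong a balance weight can be before it does harm in the worst case. Let the weight be raised to a power $\gamma\ge0$, so that CART has $\gamma=0$ and CovRT has $\gamma=1$. Over additive models with $s$ monotone components and independent covariates, the worst-case error of the pruned tree is $N^{-\rho+o(1)}$, where

$$\rho=\min\left\{\frac{2}{s+2},\ \frac{2}{(1+\gamma)(s+1)}\right\}.$$

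The benchmark tree exponent $2/(s+2)$ is therefore attained exactly when $\gamma\le1/(s+1)$. For CovRT, a polynomial loss also occurs with uniform covariates and Gaussian noise, already in dimension three.

## 1. Introduction

A regression tree predicts by dividing the covariate space into boxes and averaging the responses in each box. CART (Breiman et al., 1984) chooses each division to reduce the training error as much as possible. When the signal is weak, it tends to cut near the edge of a node. This end-cut preference can damage pointwise accuracy (Cattaneo et al., 2022). Breiman et al. (1984, Section 11.8) suggested countering it by multiplying the gain by a power of the product of the daughter proportions. Klusowski (2019, Section 11.1) studied the balance of the resulting splits. The first power gives the CovRT criterion of Zhang and Ma (2026). They proved an oracle inequality matching that of Klusowski and Tian (2024) for CART, and concluded that the weight does not compromise prediction accuracy.

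These oracle inequalities give an error of order $1/\log N$, so they cannot distinguish one polynomial rate from another. Polynomial rates for CART are known under sufficient impurity decrease conditions (Chi et al., 2022; Mazumder and Wang, 2023; Xu et al., 2026). In the other direction, Tan et al. (2022) showed that no honest leaf-averaging tree improves on $N^{-2/(s+2)}$ for smooth additive models with $s$ active covariates. Their bound does not depend on the splitting rule. Lower bounds for greedy splitting have been proved for Boolean covariates in growing dimension, using distracting variables (Blanc et al., 2020) or comparison with a symmetric, uninformative tree (Tan et al., 2024). We borrow both ideas. To our knowledge, no earlier result determines the effect of the balance weight on the convergence rate.

In this paper, we determine that effect with matching lower and upper bounds. The obstruction is a strong effect confined to a small subpopulation. Its one-step ingredients are familiar. Unstandardized cumulative sums have little power near the ends of a sample (Csörgő and Horváth, 1997), and split selection can favor continuous covariates over binary ones (Strobl et al., 2007). Ishwaran (2015) also argued that end cuts can be useful. We prove that under a balance weight such an effect stays hidden throughout the fully grown tree. We also prove that, for monotone additive models with independent covariates, nothing worse can happen.

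## 2. Framework and Notation

We observe $N\ge3$ independent copies $(\mathbf x_i,y_i)$ of $(\mathbf x,y)\in\mathbb R^p\times\mathbb R$, where

$$y=g^*(\mathbf x)+\varepsilon,\qquad \mathbb E(\varepsilon\mid\mathbf x)=0,\qquad \mathbb P(|\varepsilon|\ge u\mid \mathbf x)\le2e^{-u^2/2}.\tag{1}$$

The error of a function $g$ is $\|g-g^*\|^2=\mathbb E_{\mathbf x}\{g(\mathbf x)-g^*(\mathbf x)\}^2$. Its empirical risk is $\widehat{\mathcal R}(g)=N^{-1}\sum_i\{y_i-g(\mathbf x_i)\}^2$.

For $1\le s\le p$, let $\mathcal M(s,p)$ be the class of distributions satisfying (1) in which the covariates are independent and

$$g^*(\mathbf x)=\sum_{j\in S}g_j(x_j),\qquad |S|=s,\qquad g_j:\mathbb R\to[0,1]\text{ monotone}.$$

The marginal distributions are arbitrary. The components may have jumps and flat pieces.

A box $t$ is a product of intervals. We write $P(t)=\mathbb P(\mathbf x\in t)$, $n_t=NP(t)$ and $\mu_t=\mathbb E(y\mid \mathbf x\in t)$. The number of observations in $t$ is $N_t$, and their mean response is $\bar y_t$. A tree $T$ has $|T|$ leaves, and $\hat g(T)$ equals $\bar y_t$ on each leaf $t$ (zero if the leaf is empty). The smallest error attainable with any choice of leaf values is

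$$\mathcal A(T)=\sum_{\text{leaves }t}P(t)\operatorname{Var}(g^*\mid t).$$

Throughout, $\Lambda=\log N$. Constants $C$ may change from line to line. They depend only on $s$ and on the fixed tuning constants $\gamma$, $n_{\min}$ and $A$ introduced below.

## 3. Regression Tree Construction

### 3.1 Balance-Weighted Splitting

Fix $\gamma\ge0$, and put $\kappa=(1+\gamma)/2$ and $\beta=1/\kappa\in(0,2]$. A split $(j,a)$ divides $t$ into $t_L=t\cap\{x_j\le a\}$ and $t_R=t\setminus t_L$. Let $P_L,P_R$ be their conditional probabilities and $\widehat P_L,\widehat P_R$ their sample proportions. Define

$$\hat c(j,a,t)=(\widehat P_L\widehat P_R)^\kappa|\bar y_{t_L}-\bar y_{t_R}|,\qquad c(j,a,t)=(P_LP_R)^\kappa|\mu_{t_L}-\mu_{t_R}|,$$

with value zero when the corresponding product vanishes. Let $c(t)=\sup_{j,a}c(j,a,t)$. The square of $\hat c$ is $(\widehat P_L\widehat P_R)^\gamma$ times the CART impurity gain.

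We grow $T_{\max}$ by Algorithm 1 of Zhang and Ma (2026), with criterion $\hat c$ and no depth limit. Thus each node with more than $n_{\min}$ observations is split, if possible, at the best midpoint between consecutive distinct covariate values. Ties are broken by a uniformly random ordering of the covariates drawn in advance, and then by the smaller split point. Only Theorem 2 uses this convention.

The post-pruned tree $\widehat T$ minimizes

$$\widehat{\mathcal R}(\hat g(T))+\alpha|T|,\qquad \alpha=A\Lambda\log(Np)/N,\tag{2}$$

over pruned subtrees of $T_{\max}$. Here $A$ is a sufficiently large constant depending on $s$. The same sample is used for growing, pruning and averaging.

Every pruned subtree $T$ satisfies $\mathcal A(T)\ge\mathcal A(T_{\max})$. A lower bound on $\mathcal A(T_{\max})$ therefore covers every depth, every pruning rule and all leaf values, even when these are chosen with knowledge of $g^*$.

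### 3.2 Underfitting in CovRT

Our examples have the form

$$y=x_1+\cdots+x_{s-1}+\xi+\varepsilon,\qquad \max(s,2)\le p\le\log N.\tag{3}$$

The covariates other than $x_s$ are independent and uniform on $(0,1]$. The pair $(x_s,\xi)$ is independent of them, and $\xi\in\{0,1\}$. The noise is standard Gaussian and independent of $(\mathbf x,\xi)$.

**Example 1 (Linear model with a rare binary covariate).** Take $\xi=x_s\sim\operatorname{Bernoulli}(\theta)$. Then $g^*=x_1+\cdots+x_s$, and the distribution belongs to $\mathcal M(s,p)$.

**Example 2 (Uniform covariates).** Take $x_s$ uniform on $(0,1]$ and $\xi=I(x_s\in J)$, where $J$ is an interval of length $\theta$.

The following heuristic explains the exponents. In Example 1, splitting on $x_s$ scores about $\theta^\kappa$. A linear covariate with side length $w$ scores about $w$, and noise scores about $n_t^{-1/2}$. As the tree grows, the linear scores fall and the noise scores rise. They meet when $w=(Nw^{s-1})^{-1/2}$, that is, at

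$$h=N^{-1/(s+1)}.$$

If $\theta^\kappa\ll h$, the rare effect loses first to the other signals and then to noise. It leaves a squared error of order $\theta$, which can be nearly $h^\beta$. This is $h^2$ for CART and $h$ for CovRT.

## 4. Statistical Properties of Balance-Weighted Trees

### 4.1 Lower Bounds

In this subsection, $N$ is sufficiently large and $\ell=\lceil\log^2N\rceil$. For a uniform covariate, let $w_j(t)$ be the length of the $j$th side of $t$ within $(0,1]$. Put $w(t)=\max_{j<s}w_j(t)$, with $w(t)=0$ if $s=1$.

The first lemma shows that a competing split is always available. It holds for all boxes at once, and hence for nodes selected using the responses.

**Lemma 1 (Competing splits).** *Under (3), with probability at least $1-CN^{-2}$, every box with $n_t\ge\ell^3$ satisfies*

$$\max_{j\ne s,\,a}\hat c(j,a,t)\ \ge\ \ell^{-6}\max\{w(t),n_t^{-1/2}\}\ \ge\ \ell^{-6}h.$$

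**Theorem 1 (Separation from CART).** *Let $\gamma>0$, and take Example 1 with $\theta=(\ell^{-7}h)^\beta$. With probability at least $1-CN^{-2}$,*

$$\mathcal A(T_{\max})\ \ge\ \theta/4\ \ge\ C^{-1}(\log N)^{-28}N^{-2/\{(1+\gamma)(s+1)\}}.$$

*On the same distribution, CART pruned by (2) has expected error at most $C(\log N)^4N^{-2/(s+1)}$.*

Up to logarithms, the error of CovRT is thus at least the square root of the error of CART. The simplest case is $s=1$ and $p=2$, where $g^*$ is a tree with two leaves. A single irrelevant covariate then holds CovRT to $N^{-1/2}$, while CART attains $N^{-1}$. As usual for worst-case bounds, the distribution depends on $N$.

With a continuous $x_s$, accidental cuts could narrow a node around the rare effect and reveal it. The next theorem shows that this does not remove the polynomial loss.

**Theorem 2 (Uniform covariates).** *Let $\gamma=1$, $s<p\le\log N$ and $q=p-s+1$. There is a deterministic interval $J$ for which Example 2 satisfies*

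$$\mathbb E\,\mathcal A(T_{\max})\ \ge\ (\log N)^{-C}\,N^{-\frac1{s+1}\cdot\frac{2^q}{2^q-1}}.$$

This exponent is smaller than $2/(s+2)$ whenever $p>s$ and $p\ge3$. For $s=1$ and $p=3$, it equals $4/7$. Once $q\ge\log_2\log N$, the bound is $N^{-1/(s+1)}$ up to logarithms. By comparison, a tree with $3\lceil1/h\rceil^{s-1}$ leaves approximates Example 2 with error at most $sh^2$. Proposition 2 in the Appendix then shows that minimizing (2) over all trees attains $N^{-2/(s+1)}$ up to logarithms.

### 4.2 Matching Upper Bound and Phase Transition

We now show that the exponent in Theorem 1 describes the whole cost of the weight over $\mathcal M(s,p)$. The next lemma says that a small criterion can conceal a large effect only on a small set. For CART, Klusowski (2020) gives a related comparison between monotone fits and single splits.

**Lemma 2 (Within-node tails).** *In $\mathcal M(s,p)$, let $m$ be a median of $g_j(x_j)$ given $\mathbf x\in t$. For all $r>0$,*

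$$\mathbb P(|g_j-m|>r\mid t)\le4\{2c(t)/r\}^\beta.$$

To count splits, we assign to each interval $I$ the potential

$$\Phi_j(I)=\int_0^1\log\left\{1+N^4\,\mathbb P(x_j\in I,\,g_j>r)\,\mathbb P(x_j\in I,\,g_j\le r)\right\}dr.$$

It lies in $[0,C\Lambda]$. A nearly optimal split consumes potential in proportion to its criterion, however unbalanced the split may be.

**Lemma 3 (Decrease of potential).** *In $\mathcal M(s,p)$, suppose that $n_t\ge1$, $c(t)\ge1/N$ and $c(j,a,t)\ge c(t)/2$. If the split divides the $j$th side $I$ of $t$ into $I_L$ and $I_R$, then*

$$\Phi_j(I)-\Phi_j(I_L)-\Phi_j(I_R)\ge c(t)/C.$$

**Theorem 3 (Risk bound).** *For every $\gamma\ge0$, every $p\ge s$ and every distribution in $\mathcal M(s,p)$,*

$$\mathbb E\|\hat g(\widehat T)-g^*\|^2\le C(\log N)^5\left\{\frac{\log(Np)}N\right\}^{\rho},\qquad \rho=\min\left\{\frac2{s+2},\frac{2}{(1+\gamma)(s+1)}\right\}.$$

**Corollary 1 (Exact exponent).** *Fix $s\ge1$ and $\gamma\ge0$. If $p\ge\max(s,2)$ and $\log p=N^{o(1)}$, then*

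$$\sup_{\mathcal M(s,p)}\mathbb E\|\hat g(\widehat T)-g^*\|^2=N^{-\rho+o(1)}.$$

*The exponent equals $2/(s+2)$ if and only if $\gamma\le1/(s+1)$. For $\gamma\ge1/(s+1)$, no other pruning rule or choice of leaf values improves the exponent.*

On this class, the logarithmic guarantee for CovRT can therefore be improved to the exponent $1/(s+1)$, and no further.

## 5. Discussion

CovRT and CART share an oracle inequality, but their errors can differ by a power of $N$. Every positive balance weight loses such a factor on some linear model. In the worst case over monotone additive models, weights up to $\gamma=1/(s+1)$ cost nothing in the exponent, and CovRT lies above this threshold for every $s$. These findings are compatible with the simulations of Zhang and Ma (2026), whose models contain no rare effects. Our results are asymptotic, and the powers of $\log N$ have not been optimized.

Three questions remain. First, we do not know whether the factor $2^q/(2^q-1)$ in Theorem 2 can be removed for fixed $q$. Second, our lower bounds do not determine the dependence on $\log p$. Third, the corresponding threshold for forests and boosting is unknown.

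## References

Blanc, G., Lange, J. and Tan, L.-Y. (2020). Top-down induction of decision trees: rigorous guarantees and inherent limitations. *ITCS*.

Breiman, L., Friedman, J., Olshen, R. and Stone, C. (1984). *Classification and Regression Trees*. Wadsworth.

Cattaneo, M. D., Klusowski, J. M. and Tian, P. M. (2022). On the pointwise behavior of recursive partitioning and its implications for heterogeneous causal effect estimation. arXiv:2211.10805.

Chi, C.-M., Vossler, P., Fan, Y. and Lv, J. (2022). Asymptotic properties of high-dimensional random forests. *Annals of Statistics* 50.

Csörgő, M. and Horváth, L. (1997). *Limit Theorems in Change-Point Analysis*. Wiley.

Gey, S. and Nédélec, E. (2005). Model selection for CART regression trees. *IEEE Transactions on Information Theory* 51.

Ishwaran, H. (2015). The effect of splitting on random forests. *Machine Learning* 99.

Klusowski, J. M. (2019). Analyzing CART. arXiv:1906.10086.

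Klusowski, J. M. (2020). Sparse learning with CART. arXiv:2006.04266.

Klusowski, J. M. and Tian, P. M. (2024). Large scale prediction with decision trees. *Journal of the American Statistical Association* 119.

Mazumder, R. and Wang, H. (2023). On the convergence of CART under sufficient impurity decrease condition. arXiv:2310.17114.

Strobl, C., Boulesteix, A.-L., Zeileis, A. and Hothorn, T. (2007). Bias in random forest variable importance measures: illustrations, sources and a solution. *BMC Bioinformatics* 8.

Tan, Y. S., Agarwal, A. and Yu, B. (2022). A cautionary tale on fitting decision trees to data from additive models: generalization lower bounds. *AISTATS*.

Tan, Y. S., Klusowski, J. M. and Balasubramanian, K. (2024). Statistical-computational trade-offs for recursive adaptive partitioning estimators. arXiv:2411.04394.

Xu, Z., Cai, Y. and Tan, Y. S. (2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.

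Zhang, L. and Ma, W. (2026). Covariance-driven regression trees: reducing overfitting in CART. arXiv:2601.07281.

# Appendix

## A. Additional theoretical results

The first two propositions use standard arguments. Xu et al. (2026) prove an analogue of (6) for CART and use it, as we do, to stop before noise determines the splits. Proposition 2 is a pruning inequality of the type studied by Gey and Nédélec (2005).

**Proposition 1.** *Suppose that $|y|\le s+|\varepsilon|$, where $\varepsilon$ has the tail bound in (1). Let $\mathcal B$ be the boxes restricting at most $k\ge1$ covariates, and let $L\ge k\log(Np)/2$. With probability at least $1-CN^{-2}$, we have $\max_i|y_i|\le U:=C\sqrt\Lambda$, and the following bounds hold whenever the boxes involved belong to $\mathcal B$:*

$$|N_B-n_B|+\Big|\sum_{\mathbf x_i\in B}y_i-n_B\mu_B\Big|\le C(\sqrt{Ln_B}+L),\tag{4}$$

$$\Big|\sum_{\mathbf x_i\in B}(y_i-\bar y_t)\Big|\le n_B|\mu_B-\mu_t|+C(\sqrt{Ln_B}+L)\quad\text{if }B\subset t,\ n_t\ge CL,\tag{5}$$

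$$|\hat c(j,a,t)-c(j,a,t)|\le CU\sqrt{L/n_t}.\tag{6}$$

*Proof.* A union bound controls $\max_i|y_i|$. Using marginal quantiles, divide each axis into at most $2N+1$ grid cells, each of which is a singleton or an interval of probability at most $1/N$. Every $B\in\mathcal B$ lies between two grid boxes whose probabilities differ by at most $2k/N$. There are at most $(CN^2p)^k$ such grid boxes. Bernstein's inequality for $I_B$, $y^+I_B$ and $y^-I_B$, followed by a union bound, proves (4) for grid boxes. Monotonicity extends it to $\mathcal B$.

If $n_t\ge CL$, then (4) gives $|\bar y_t-\mu_t|\le C\sqrt{L/n_t}$. Combining this with (4) for $B$ gives (5).

For (6), let $m=\min(n_{t_L},n_{t_R})$, and let $C_0$ be large. If $m\le C_0L$, both products of proportions are at most $\min(1,CL/n_t)$. Since $\kappa\ge1/2$, both criteria are then at most $CU\sqrt{L/n_t}$. Otherwise, $\widehat P_L\widehat P_R$ has relative error $O(\sqrt{L/m})$, and the difference of means has absolute error $O(\sqrt{L/m})$. Multiplying by $(P_LP_R)^\kappa\le\sqrt{m/n_t}$ proves (6). ∎

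**Proposition 2.** *Assume (1) and $|g^*|\le s$. With probability at least $1-CN^{-2}$, the following holds for every family of trees, including data-dependent families. If $\widehat T$ minimizes (2) over the family and $T$ is any member, then*

$$\|\hat g(\widehat T)-g^*\|^2+\alpha|\widehat T|\le3\mathcal A(T)+3\alpha|T|.$$

*Any event of probability $O(N^{-2})$ contributes $O(\Lambda/N)$ to the expected error.*

*Proof.* Take $U\ge s$ as in Proposition 1. For a fixed function $u$ with $|u|\le U$, let $Z=(y-u)^2-(y-g^*)^2$. Then $\mathbb EZ=\|u-g^*\|^2$, and $\mathbb E|Z|^m\le m!(CU^2)^{m-1}\mathbb EZ$ for $m\ge2$.

Consider tree functions whose cuts respect the grid above and whose values are multiples of $U/N$ in $[-U,U]$. At most $(Np)^{CM}$ of them have $M$ leaves. Bernstein's inequality and a union bound over all $M$ give

$$\left|\widehat{\mathcal R}(u)-\widehat{\mathcal R}(g^*)-\|u-g^*\|^2\right|\le\tfrac12\|u-g^*\|^2+CU^2M\log(Np)/N.$$

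Rounding an arbitrary tree function bounded by $U$ changes it by at most $U/N$ outside $M$ slabs. Each slab has probability at most $1/N$ and, by (4), contains at most $C\log(Np)$ observations. The display therefore holds for all such tree functions, after enlarging $C$. For large $A$, its last term is at most $\alpha M/2$.

Apply the display to $\hat g(\widehat T)$ and to the function equal to $\mu_t$ on each leaf of $T$. The empirical risk of the latter is at least that of $\hat g(T)$. Minimality of $\widehat T$ gives the first assertion. The second follows from Cauchy–Schwarz, since the error never exceeds $(2s+\max_i|\varepsilon_i|)^2$. ∎

For a box $t$ and a uniform covariate $x_j$, order the observations in $t$ by $x_j$. Let $W_k$ be the sum of the first $k$ values of $y_i-\bar y_t$.

**Proposition 3.** *Assume (3), let $N$ be large, and fix an integer $G\in[\ell,N]$. With probability at least $1-N^{-2}$, the following holds for all such $t,j$ with $N_t\ge G$. Every interval of length $\sqrt{N_t}/G^2$ contains $W_k$ for at most $2\ell N_t/G$ indices $1\le k<N_t$.*

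*Proof.* Condition on all $(\mathbf x_i,\xi_i)$. There are at most $p(N+1)^{2p}$ ordered samples to consider. Fix one, of size $n$, and let $d=\lceil n/G\rceil\le2n/G$.

If the assertion fails, some interval contains $W_k$ for $\ell+1$ indices $k_0<\cdots<k_\ell$ in one residue class modulo $d$. There are at most $NG^{\ell+1}$ choices of these indices.

Put $d_i=k_i-k_{i-1}\ge d$. The increments $W_{k_i}-W_{k_{i-1}}$ are jointly Gaussian with covariance matrix $\operatorname{diag}(d_i)-(d_id_{i'}/n)_{i,i'}$. Its determinant is

$$\Big(1-\sum_id_i/n\Big)\prod_id_i\ \ge\ d^\ell/n.$$

Whatever their means, the probability that all the increments have absolute value at most $\sqrt n/G^2$ is therefore at most $\sqrt N\,G^{-3\ell/2}$. The total failure probability is at most $p(N+1)^{2p}N^{5/2}G^{-\ell/2}$. This is below $N^{-2}$ because $p\log N\le\ell$ and $G\to\infty$. ∎

## B. Proof of the main results

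In Sections B.1–B.3 we use Proposition 1 with $k=p$ and $L=\ell$. The right side of (6) is then at most $C\ell^{3/4}n_t^{-1/2}$.

### B.1 Proof of Lemma 1

By (4), $n_t/2\le N_t\le2n_t$. Apply Proposition 3 with $G=\ell^2$ to any covariate other than $x_s$. Some $k\in[N_t/4,3N_t/4]$ has $|W_k|>\sqrt{N_t}/(2\ell^4)$. The corresponding split satisfies

$$\hat c=(\widehat P_L\widehat P_R)^{\kappa-1}|W_k|/N_t\ge\ell^{-5}n_t^{-1/2}.$$

This proves the first inequality when $w(t)\le\ell n_t^{-1/2}$. Otherwise, halving the longest of the first $s-1$ sides has population criterion $4^{-\kappa}w(t)/2$, and (6) gives $\hat c\ge w(t)/C$.

Finally, if $w(t)<h$, then $n_t\le Nh^{s-1}=h^{-2}$. This proves the second inequality. ∎

### B.2 Proof of Theorem 1

Let $t$ be a node that does not restrict $x_s$, with $n_t\ge n_*:=\ell^{4+15/\gamma}$. By (4), at most $C(\theta n_t+\ell)$ of its observations have $x_s=1$. The criterion for splitting on $x_s$ is thus at most

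$$CU\{\theta^\kappa+(\ell/n_t)^\kappa\}\le CU\ell^{-7}(h+n_t^{-1/2}).$$

Since $U=o(\ell)$, Lemma 1 provides a strictly better split.

Hence $x_s$ is split only at nodes of probability less than $n_*/N$. These nodes are disjoint, and each contains an observation with $x_s=1$. There are at most $C(N\theta+\ell)$ such observations. The nodes therefore have total probability at most $C(\theta+\ell/N)n_*=o(1)$. Every leaf outside them has $\operatorname{Var}(g^*\mid t)\ge\theta(1-\theta)$, which proves the lower bound.

Now take the criterion with $\gamma=0$. Form a subtree $T$ of CART by stopping as soon as $c(t)\le\max(h,4\ell n_t^{-1/2})$. By (4), every other node reached has enough observations to be split. By (6), its split has population criterion at least $c(t)/2$, so it uses one of $x_1,\dots,x_s$.

For $j<s$, we have $c(j,a,t)=\sqrt{P_LP_R}\,w_j/2$. A selected split on $x_j$ therefore has $P_LP_R\ge1/16$ and $w_j\ge2h$. Both daughters have width at least $h/8$, and so

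$$|T|\le2(8/h)^{s-1}\le CNh^2.$$

For $j<s$, the variance $w_j^2/12$ is at most $4c(t)^2/3$. The conditional variance of $x_s$ is at most $c(t)^2$. The stopping rule thus gives

$$\mathcal A(T)\le Ch^2+C\ell^2|T|/N\le C\ell^2h^2.$$

Proposition 2 completes the proof. ∎

### B.3 Proof of Theorem 2

We first show that, without the bump, the path to a random point has a good chance of staying wide in direction $s$. We then show that this path can be computed from information that barely reveals the bump.

Put $n_0=\ell^{14}h^{-2}$, and let $\theta$ be the largest power of two satisfying

$$\theta\le\ell^{-101}n_0^{-2^{q-1}/(2^q-1)}.$$

Draw $\mathbf z$ uniformly from $(0,1]^p$. Let $J$ be the dyadic interval of length $\theta$ containing $z_s$, with dyadic intervals open on the left. We compare two laws.

- Under $Q$, given $\mathbf z$, the data follow Example 2 with this $J$.
- Under $Q_0$, the data are independent of $\mathbf z$ and follow (3), with $x_s$ uniform and $\xi\sim\operatorname{Bernoulli}(\theta)$ independent of $\mathbf x$.

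Call the data *regular* if the conclusions of Proposition 1, Lemma 1 and Proposition 3 with $G=\ell^{18}$ hold. Under each law, this has probability at least $1-CN^{-2}$. Write

$$S_t(j,a)=\sum_{\mathbf x_i\in t,\ x_{ij}\le a}(y_i-\bar y_t),\qquad M_t=\max_{j,a}|S_t(j,a)|,\qquad m_t=\ell^{-37}\sqrt{n_t}.$$

CovRT maximizes $|S_t(j,a)|=N_t\hat c(j,a,t)$. Say that a covariate $j\ge s$ is *exposed* at $t$ if

$$\theta\sqrt{n_t}>\ell^{-101}w_j(t).$$

**Step 1: The path without the bump.** Suppose that the data are regular, under either law. Let $t$ restrict only the first $s-1$ covariates and have $n_t>n_0$. For $j\ge s$, inequality (5) gives

$$|S_t(j,a)|\le n_t\theta+C\sqrt{\ell n_t}=o(\ell^{-6}hn_t).$$

By Lemma 1, the split at $t$ uses one of the first $s-1$ covariates. Let $t_0$ be the first node on the path to $\mathbf z$ with $n_t\le n_0$. Then $w_j(t_0)=1$ for all $j\ge s$. If $s=1$, this node is the root.

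Now work under $Q_0$. Suppose that $n_t\ge\ell^{80}$ and that a daughter of $t$ has conditional probability $u$. Lemma 1 and (5) give

$$\tfrac12\ell^{-6}\max\{n_tw(t),\sqrt{n_t}\}\le M_t\le s\,u\,n_tw(t)+C(\sqrt{\ell un_t}+\ell).$$

It follows that $u\ge\ell^{-14}$. Continue the path as $t_0,t_1,\dots,t_K$, ending at the first node with $n_t<\ell^{80}$. Then $K\le\ell^{15}$ and $n_{t_K}\ge\ell^{66}$.

We claim that some $j\ge s$ is exposed at none of these nodes. Put

$$\zeta=\ell^{202}\theta^2n_0\le n_0^{-1/(2^q-1)}.$$

Along the path, $n_t\le n_0\prod_{i\ge s}w_i(t)$. Exposure of $j$ therefore implies

$$w_j(t)<\zeta\prod_{i\ge s,\ i\ne j}w_i(t).$$

Suppose that all $q$ covariates are exposed, and order them by first exposure. Side lengths never increase. By induction, the $r$th covariate has width less than $\zeta^{2^{r-1}}$ from its exposure onward. Thus $n_{t_K}<n_0\zeta^{2^q-1}\le1$, a contradiction.

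These $q$ covariates are exchangeable under $Q_0$, jointly with $\mathbf z$ and the tie-breaking order. Consequently,

$$Q_0(\text{regular, and }s\text{ is not exposed at }t_0,\dots,t_K)\ge1/q-CN^{-2}.\tag{7}$$

**Step 2: A censored computation of the path.** Consider a procedure that knows $\mathbf z$, the tie-breaking order, and all the data except the values $x_{is}$. It finds $t_0$ by splitting only on the first $s-1$ covariates, and sets $H_{-1}=(0,1]$. For $k=0,1,\dots$, it does the following at $t=t_k$.

1. Abort if $k>\ell^{15}$, if $n_t<1$, or if $s$ is exposed at $t$.
2. Let $H_k=(a_k,a_k']$ be the longest dyadic interval containing $z_s$ with length at most $\ell^{-100}w_s(t)$. For each observation in $B_k=t\cap\{x_s\in H_{k-1}\}$, ask whether $x_{is}\in H_k$. If it is not, learn its value.
3. If $n_t<\ell^{80}$, stop. Declare *success* if no observation in $t$ has $x_{is}\in H_k$ and $z_s$ is more than $2\theta$ from both ends of $H_k$.
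4. Otherwise, allow a candidate split on $x_s$ only if its two neighboring observations lie outside $H_k$, on the same side of it. Allow all candidate splits on other covariates. Let $M'$ be the largest allowed value of $|S_t|$. Abort unless $|S_t(s,a_k)|\le M'-2m_t$. Make the best allowed split, and let $t_{k+1}$ be the daughter containing $\mathbf z$.

The procedure also aborts if a required split does not exist. The intervals $H_k$ are nested, and no allowed split cuts $H_k$. Hence the $s$th side of $t_k$ contains $H_{k-1}$, and every quantity used is determined by the answers received. Instruction 1 ensures that $|H_k|>\ell\theta/2$, so $J\subset H_k$.

Suppose that the data are regular and instruction 4 is reached. Under either law, (5) gives, for $a,a'\in[a_k,a_k']$,

$$|S_t(s,a)-S_t(s,a')|\le\frac{n_t\theta}{w_s(t)}+C(\sqrt{\ell^{-99}n_t}+\ell)\le m_t.\tag{8}$$

Each excluded candidate divides the observations in the same way as some $a\in[a_k,a_k']$. If the test in instruction 4 passes, every excluded candidate scores at most $M'-m_t$. On regular data, the procedure therefore follows the true CovRT path until it stops.

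**Step 3: Success under $Q_0$.** By (8), the test in instruction 4 passes whenever

$$|S_t(s,z_s)|\le M_t-3m_t.\tag{9}$$

Fix regular data and the tie-breaking order. Given the $k$th node $t$ of the true path, $\mathbf z$ is uniform on $t$.

If (9) fails, $S_t(s,z_s)$ lies in one of two intervals of length $3m_t\le\ell^{-36}\sqrt{N_t}$. By Proposition 3, this confines $z_s$ to at most $4\ell^{-17}N_t+2$ gaps between observations, including the end gaps. By (4), each gap has relative length at most $C\ell/n_t$. Summing over $k<K$, the probability that (9) ever fails is at most $C\ell^{15}\ell^{-16}=C/\ell$.

The node $t_K$ contains at most $2\ell^{80}$ observations. The probability that $z_s$ is within $\ell^{-100}w_s(t_K)$ of one of their $s$th coordinates is at most $4\ell^{-20}$.

Finally, the endpoints of $H_K$ are multiples of the smallest power of two exceeding $\ell\theta/2$. The probability that $z_s$ is within $2\theta$ of such a multiple is at most $8/\ell$. Together with (7), these bounds yield

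$$Q_0(\text{success})\ge1/q-C/\ell.\tag{10}$$

**Step 4: Change of measure.** The procedure's initial information has the same law under $Q$ and $Q_0$. Indeed, under both laws,

$$r_i=y_i-\sum_{j<s}x_{ij}$$

is a Bernoulli$(\theta)$ variable plus Gaussian noise, independent of $\mathbf z$ and of the covariates other than $x_s$. Put $b_i=e^{r_i-1/2}-1$. Then $b_i>-1$ and $\mathbb E_{Q_0}b_i^2\le C$.

Each answer restricts only one $x_{is}$. Given the information before round $k$, the hidden values in $B_k$ are therefore independent. They are uniform on $H_{k-1}$ under $Q_0$. Under $Q$, they have densities proportional to $1+b_iI(x\in J)$ on $H_{k-1}$.

Let $\pi_k=\theta/|H_k|\le1/2$. The likelihood ratio of $Q$ to $Q_0$ for the answer about observation $i$ is

$$R=\frac{1+\pi_kb_iI(x_{is}\in H_k)}{1+\pi_{k-1}b_i}.$$

Its numerator and denominator are at least $1/2$. Taking conditional expectations under $Q_0$, and using $\mathbb ER=1$, gives

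$$\mathbb E(-\log R)\le\mathbb E\frac{(R-1)^2}{R}\le4b_i^2\pi_k\pi_{k-1}\le\frac{8\ell^{-102}b_i^2}{n_{B_k}}.$$

The last inequality uses $\theta^2\le\ell^{-202}w_s^2/n_t$, $|H_k|\ge\ell^{-100}w_s/2$ and $n_{B_k}=n_t|H_{k-1}|/w_s$.

Fix the data and the tie-breaking order. Every point of $B_k(\mathbf z)$ produces the same computation as $\mathbf z$ before the queries of round $k$. The distinct boxes $B_k(\mathbf z)$ are therefore disjoint. Since $\mathbf z$ is independent of the data under $Q_0$,

$$\mathbb E_{\mathbf z}\left[I(\text{round }k\text{ reaches instruction 2})\sum_{\mathbf x_i\in B_k}\frac{b_i^2}{n_{B_k}}\right]\le\frac1N\sum_{i=1}^Nb_i^2.$$

By the chain rule, the Kullback–Leibler divergence between the two laws of the procedure's full record is at most $C\ell^{15-102}$. Pinsker's inequality, (10) and $q\le\sqrt\ell$ now give

$$Q(\text{success and regular data})\ge1/(2q).$$

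**Step 5: The remaining error.** On this event, the leaf of $T_{\max}$ containing $\mathbf z$ lies in $t_K$. It contains an observation, whose $s$th coordinate lies outside $H_K$. The leaf therefore has $w_s>2\theta$.

For each leaf $t$, write $f_t=\mathbb P(x_s\in J\mid t)\le\theta/w_s(t)$. Independence of the covariates gives

$$\mathcal A(T_{\max})\ge\sum_tP(t)f_t(1-f_t).$$

Given $J$ and the tree, $\mathbf z$ belongs to leaf $t$ with probability $P(t)f_t/\theta$. Hence

$$\mathbb E_Q\mathcal A(T_{\max})\ge\theta\,\mathbb E_Q(1-f_{t(\mathbf z)})\ge\theta/(4q).$$

Some fixed $J$ attains at least this average. Substituting the value of $\theta$ proves the theorem. ∎

### B.4 Proof of Lemma 2

Let $u=\mathbb P(g_j>m+r\mid t)\le1/2$, and suppose that $u>0$. By monotonicity, $\{g_j>m+r\}$ is a half-line, so it defines a split or a limit of splits.

The mean of $g_j$ on this half-line is at least $m+r$. Its mean on the complement is at most $m+r/2$, because $g_j\le m$ on at least half of the complement. By independence, the other components cancel in the difference of means. Thus $c(t)\ge(u/2)^\kappa r/2$, which gives $u\le2\{2c(t)/r\}^\beta$. The lower tail is symmetric. ∎

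### B.5 Proof of Lemma 3

The criterion is positive, so $j\in S$. Replacing $g_j$ by $1-g_j$ if necessary, assume that $g_j$ is nondecreasing. Conditionally on $x_j\in I$, define

$$\sigma_r=\operatorname{Var}\{I(g_j>r)\},\qquad K_r=\operatorname{Cov}\{I(g_j>r),I(x_j>a)\}.$$

The two events are nested, so $0\le K_r\le\min(\sigma_r,P_LP_R)$. Integrating over levels gives

$$c(j,a,t)=(P_LP_R)^{\kappa-1}\int_0^1K_r\,dr.\tag{11}$$

At level $r$, the product of probabilities in $\Phi_j(I)$ is $\mathbb P(x_j\in I)^2\sigma_r$. By nestedness, the product is zero for one daughter and $\mathbb P(x_j\in I)^2(\sigma_r-K_r)$ for the other. Since $\mathbb P(x_j\in I)\ge1/N$, the decrease $D$ of the potential satisfies

$$D\ge\int_0^1d_r\,dr,\qquad d_r=\frac{K_r}{\sigma_r+N^{-2}}\in[0,1].$$

If $\kappa\ge1$, then (11) gives $c(t)/2\le\int K_r\,dr\le D$.

If $1/2\le\kappa<1$, then (11), $K_r\le P_LP_R$ and Cauchy–Schwarz give

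$$\frac{c(t)}2\le\int_0^1K_r^\kappa\,dr\le\int_0^1d_r^{1/2}(\sigma_r+N^{-2})^\kappa dr\le\left\{D\int_0^1(\sigma_r+N^{-2})^{2\kappa}dr\right\}^{1/2}.$$

By Lemma 2, $\sigma_r^{2\kappa}\le\min\{1,Cc(t)^2/(r-m)^2\}$, where $m$ is a conditional median. The last integral is therefore at most $C\{c(t)+N^{-2}\}\le Cc(t)$. This proves $D\ge c(t)/C$. ∎

### B.6 Proof of Theorem 3

Let $v_j(t)$ be the oscillation of $g_j$ on the $j$th side of $t$, and put $v(t)=\max_{j\in S}v_j(t)$. Then $c(t)\le v(t)\le1$. For $0\le u\le1$, integrating the tail bound of Lemma 2 over $[u/N,u]$ gives

$$\mathbb E[\min\{(g_j-m)^2,u^2\}\mid t]\le C\Lambda c(t)^\beta u^{2-\beta}+N^{-2}.\tag{12}$$

In particular, by independence,

$$\operatorname{Var}(g^*\mid t)\le C\Lambda c(t)^\beta v(t)^{2-\beta}+sN^{-2}.\tag{13}$$

Work on the events of Proposition 1, with $k=s+1$, and Proposition 2. Choose $\tau=C_1\Lambda\log(Np)$, with $C_1$ so large that the error in (6) is at most $\frac14\sqrt{\tau/n_t}$. Put

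$$b=\tau\Lambda^{s-1}/N,\qquad \eta=b^\rho.$$

Since $s\rho<2$, it suffices to bound the expected error by $C\Lambda^3\eta$. That error is always $O(\Lambda)$, so we may assume $b\le1$. Then $1/N\le b\le\eta\le1$.

**Step 1: A comparison subtree.** For a node $t$, let $\lambda(t)$ be the minimum of $c$ over $t$ and its ancestors. Call $t$

- *resolved* if $\lambda(t)^\beta v(t)^{2-\beta}\le\eta$;
- *weak* if $c(t)\le\sqrt{\tau/n_t}$.

Form $T^\circ$ by stopping each branch at its first resolved or weak node.

Suppose that $t$ restricts only covariates in $S$ and is not weak. Then $n_t\ge\tau$, so $N_t>n_{\min}$ for large $C_1$. By (6), the algorithm splits $t$, and the selected split has population criterion at least $c(t)/2>0$. It must use a covariate in $S$. By induction, this describes every internal node of $T^\circ$, and Lemma 3 applies at each of them.

Assign an unresolved node the *level* $v\in\{1,1/2,1/4,\dots\}$ for which $v/2<v(t)\le v$. Since $\lambda(t)\le v(t)$, we have $v\ge\sqrt\eta$. There are thus $O(\Lambda)$ levels. At level $v$,

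$$\lambda(t)>\lambda_v:=(\eta v^{\beta-2})^{1/\beta},\qquad \lambda_v\le v.$$

The quantity $v\lambda_v^{s+1}$ is a constant times a power of $v$. At $v=\sqrt\eta$ it equals $\eta^{(s+2)/2}$, and at $v=1$ it equals $\eta^{(s+1)/\beta}$. The definition of $\rho$ therefore gives

$$v\lambda_v^{s+1}\ge b\qquad(\sqrt\eta\le v\le1).\tag{14}$$

**Step 2: Counting disjoint nodes.** Fix a level $v$. For a box with sides $I_k$, put $\psi_k(t)=1+C\Phi_k(I_k)/\lambda_v$, using the constant in Lemma 3. Define

$$F(t)=\sum_{j\in S}v_j(t)\prod_{k\in S\setminus\{j\}}\psi_k(t).$$

Suppose that an internal node with $c(t)\ge\lambda_v$ is split on $x_k$. Lemma 3 gives $\psi_k(t_L)+\psi_k(t_R)\le\psi_k(t)$. Monotonicity gives $v_k(t_L)+v_k(t_R)\le v_k(t)$. The other factors are unchanged, so $F(t_L)+F(t_R)\le F(t)$.

Every ancestor of an unresolved node at level $v$ has $c>\lambda_v$, and the node itself has $F\ge v/2$. At the root, $F\le C(\Lambda/\lambda_v)^{s-1}$. By (14), any disjoint family of unresolved nodes of $T^\circ$ at level $v$ has size at most

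$$Cv^{-1}(\Lambda/\lambda_v)^{s-1}\le CN\lambda_v^2/\tau=:L_v.\tag{15}$$

**Step 3: The size of $T^\circ$.** Let $V(t)=P(t)\operatorname{Var}(g^*\mid t)$. This quantity is nonincreasing along each path and is at most $s$. At an internal node, $2\kappa\ge1$ gives

$$V(t)-V(t_L)-V(t_R)=P(t)P_LP_R(\mu_{t_L}-\mu_{t_R})^2\ge P(t)c(t)^2/4\ge1/(4N).$$

Here $c(t)^2\ge1/N$, so the last term in (13) can be absorbed into the first. At an internal node of level $v$, either daughter therefore has $V$ at most

$$V(t)\left\{1-(\lambda_v/v)^{2-\beta}/(C\Lambda)\right\}.$$

Since $V\ge1/(4N)$ at internal nodes, a path contains at most $C\Lambda^2(v/\lambda_v)^{2-\beta}$ internal nodes of level $v$. The nodes of this kind that are minimal under inclusion are disjoint, and (15) bounds their number. The total number of internal nodes at level $v$ is thus at most

$$C\Lambda^2L_v(v/\lambda_v)^{2-\beta}\le C\Lambda^2N\eta/\tau.$$

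Summing over levels gives $\alpha|T^\circ|\le C\Lambda^3\eta$.

**Step 4: The approximation error.** Unresolved leaves are weak. Apart from the $N^{-2}$ terms, (13), (15) and Hölder's inequality bound their contribution at level $v$ by

$$C\Lambda v^{2-\beta}(\tau/N)^{\beta/2}\sum_tP(t)^{1-\beta/2}\le C\Lambda v^{2-\beta}(\tau L_v/N)^{\beta/2}\le C\Lambda\eta.$$

A resolved leaf may have a large criterion, so we charge its error to an ancestor. Group these leaves by the smallest power of two $\lambda\ge\max\{\lambda(t),\eta^{1/\beta}\}$. There are $O(\Lambda)$ groups. Fix one, and let $u$ be the largest $v(t)$ in it. Then $\lambda^\beta u^{2-\beta}\le4\eta$.

For a leaf $t$ in the group, let $t'$ be the first node on its path with $c(t')\le\lambda$. Distinct nodes $t'$ are disjoint. Let $m$ be a median of $g_j$ in $t'$. Then

$$\operatorname{Var}(g_j\mid t)\le4\,\mathbb E[\min\{(g_j-m)^2,u^2\}\mid t].$$

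Indeed, $g_j$ oscillates by at most $u$ on $t$. Hence either $|g_j-m|\ge u$ throughout $t$, or $|g_j-m|\le2u$ throughout $t$, and the inequality holds in both cases.

Multiply by $P(t)$, sum over the leaves within each $t'$, and apply (12) at $t'$. The group contributes at most

$$C\Lambda\lambda^\beta u^{2-\beta}+CN^{-2}\le C\Lambda\eta.$$

Altogether, $\mathcal A(T^\circ)\le C\Lambda^2\eta$. With probability at least $1-CN^{-2}$, Proposition 2 now gives

$$\|\hat g(\widehat T)-g^*\|^2+\alpha|\widehat T|\le C\Lambda^3\eta.\tag{16}$$

The exceptional event adds $O(\Lambda/N)$ to the expected error. ∎

### B.7 Proof of Corollary 1

Theorem 3 gives the upper bound.

If $\gamma\ge1/(s+1)$, then $\rho=\beta/(s+1)$. Apply Theorem 1 with $\max(s,2)$ covariates, and append constant covariates to reach dimension $p$. These do not change $T_{\max}$. The resulting lower bound holds for every pruning and all leaf values.

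If $\gamma<1/(s+1)$, then $\rho=2/(s+2)$. Take uniform covariates and $g^*=x_1+\cdots+x_s$. By (16), with probability tending to one, $|\widehat T|\le N^{s/(s+2)+o(1)}$.

We finish with the volume argument of Tan et al. (2022). Every box $t$ has a side of length at least $P(t)^{1/s}$ among its first $s$ sides. By convexity,

$$\|\hat g(\widehat T)-g^*\|^2\ge\frac1{12}\sum_tP(t)^{1+2/s}\ge\frac1{12}|\widehat T|^{-2/s}\ge N^{-2/(s+2)-o(1)}.\qquad\blacksquare$$
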